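# Global Convergence of Time Iteration in Monotone Economies with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** With several endogenous states and inequality constraints, time iteration is known to converge when it reproduces value function iteration. That argument needs a planner, a constraint qualification, exact computation, and a guess that is the gradient of a concave function. This paper dispenses with all four. Feasible sets are convex, and marginal returns form a monotone operator, strictly so in the choice. With a compact state space and bounded marginal returns, the policies approach the unique equilibrium from every bounded guess, as the number of iterations grows and the numerical errors vanish. Shadow prices may be interpolated with nonnegative weights, provided that choices stay away from the edge of the state space. Under strong monotonicity in the choice, $n$ iterations on a sufficiently fine grid of spacing $\Delta$ leave an error $O(\beta^{n/2}+\Delta^{1/2})$, where $\beta$ is the discount factor. Neither exponent can be improved. Additional assumptions give first and second order accuracy, and error bounds in terms of Euler residuals.

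JEL-classification: C61, C62 and C63.

Keywords: Inequality constraints; Time iteration; Monotone operators; Error bounds.

## 1. Introduction

Borrowing limits, irreversible investment and capacity ceilings turn the Euler equation into a system of Kuhn-Tucker conditions. Time iteration solves this system for today's choice, given a guess about tomorrow, and then updates the guess. With one endogenous state, its convergence can often be established by order or contraction arguments (Coleman 1991, Li and Stachurski 2014).

For several states and general constraints, the reference result is due to Rendahl (2006; revised as Rendahl 2015). He shows that the iterates of a strictly concave Bellman equation are differentiable when the binding constraints are linearly independent (LICQ). Time iteration then coincides with value function iteration and inherits its convergence. Later work has advanced the envelope theorem. Rincón-Zapatero and Santos (2009) give conditions for differentiability of the limiting value function, and Marimon and Werner (2021) relate the Euler and Bellman equations when differentiability fails.

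The equivalence between the two methods is fragile, however. The guess must be the gradient of a concave function. With two or more states this imposes a symmetry condition that a guessed policy rarely meets, and that interpolation does not preserve.[^1] In an economy without a planner there is no value function to appeal to at all. The error analysis of discretized dynamic programming (Santos and Vigo-Aguiar 1998, Fukushima and Waki 2013) therefore does not carry over to the algorithm that is actually run.

This paper analyzes time iteration directly. The results cover concave planning problems with bounded returns, and economies with a compact state space and bounded, monotone marginal returns. Concavity or monotonicity must be strict in the choice variable.

- Proposition 2, the main result, bounds the policy error explicitly in terms of the number of iterations, the mesh and the solver's tolerance. It requires only a one-sided bound on the guess and a relative mesh below $1-\beta$. It needs neither a constraint qualification nor smoothness of the solution, and it holds whichever solution is selected at each step. Rendahl's (2006) convergence result is a special case.
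- Proposition 1 is the accompanying envelope result. In a planning problem, the computed shadow prices are approximate supergradients of the infinite horizon value function.
- Under a stronger monotonicity condition, Proposition 3 gives first or second order accuracy when the expected equilibrium shadow price is sufficiently smooth. Under the same condition, Proposition 4 extends Santos' (2000) Euler residual bounds to binding constraints, a problem posed in Rendahl's conclusion.

Several ingredients are borrowed. The monotonicity condition is a version of Rosen's (1965) diagonal concavity, and Pröhl (2018) applies monotone operators to recursive equilibria. Pairing price differences with state differences goes back at least to Cass and Shell (1976). It also underlies P.-L. Lions' uniqueness argument for mean field game master equations (see Bertucci 2021, and Bertucci and Cecchin 2022 for discrete approximations). Reading interpolation as a jump to a nearby node is standard (Kushner and Dupuis 2001). The steps specific to this paper are Lemmas 3 and 4. They use convexity to bound the computed prices and to turn a path with such jumps into a feasible plan.

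Section 2 contains the theory. Section 3 shows that the exponents are sharp and treats an economy without a planner. Section 4 offers closing remarks.

[^1]: On the unit square, the bilinear interpolant of the gradient of $x_1^2x_2$ is $(2x_1x_2,\,x_1)$, which is not a gradient. Subtracting a large multiple of $|x|^2$ makes the example concave.

## 2. Theory

The endogenous state lies in a convex Borel set $X\subset\mathbb R^\ell$. The exogenous state follows a Markov process with transition function $Q$ on a Borel set $Z\subset\mathbb R^k$, and $\beta\in(0,1)$. The feasibility correspondence $\Gamma:X\times Z\to X$ is continuous with nonempty compact values, and each set

$$A(z)=\{a=(x,y):x\in X,\ y\in\Gamma(x,z)\}$$

is convex. The marginal returns to $x$ and $y$ are given by a Borel function $\Phi(a,z)=(\Phi_1,\Phi_2)\in\mathbb R^{2\ell}$, continuous in $a\in A(z)$. The next two assumptions are maintained throughout.

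**Assumption 1** (Monotonicity). *For all $z$ and all $a=(x,y)$, $a'=(x',y')$ in $A(z)$,*

$$M_z(a,a')\equiv[\Phi(a,z)-\Phi(a',z)]\cdot(a'-a)\ge0,$$

*with strict inequality when $x=x'$ and $y\ne y'$.*

**Assumption 2.** *At least one of the following holds.*

(i) *$X$ is compact and $\Phi$ is bounded.*

(ii) *The economy is a **planning problem**: $Z$ is compact, $Q$ has the Feller property, and $\Phi=\nabla_aF$ for a bounded continuous return $F$ that is concave in $a$.*

In either case there is a constant $C\geq 0$ such that

$$\Phi(a,z)\cdot(a'-a)\ge-C\qquad\text{for all }z\text{ and }a,a'\in A(z).\tag{1}$$

In a planning problem, take $C=\sup F-\inf F$. There $v$ denotes the value function, which solves the Bellman equation and is attained by an optimal plan (Stokey, Lucas and Prescott 1989, Chapter 9).

A *plan* from $(x,z)$ is a sequence $a_t=(x_t,x_{t+1})\in A(z_t)$ with $(x_0,z_0)=(x,z)$, where $a_t$ is a Borel function of $z_0,\dots,z_t$. A plan $\{a_t^*\}$ is an *equilibrium* if every plan $\{a_t\}$ from the same state satisfies

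$$E\sum_{t\ge0}\beta^t\,\Phi(a^*_t,z_t)\cdot(a_t-a^*_t)\le0.\tag{2}$$

That is, no feasible deviation is profitable at the margin. The expectation is well defined by (1).

The following existence theorem will be used twice. Let $K$ be a nonempty, closed, bounded and convex subset of a Hilbert space, and let $\Psi$ be a continuous map from $K$ to that space. If the dimension is finite, or if $-\Psi$ is monotone, then some $u\in K$ satisfies $\langle\Psi(u),u'-u\rangle\le0$ for all $u'\in K$ (Kinderlehrer and Stampacchia 1980, Theorems I.3.1 and III.1.4).

**Lemma 1.** *From each state there is an equilibrium, unique up to null sets. In a planning problem it is the optimal plan.*

*Proof.* Given two equilibria, test each against the other in (2) and add. This gives $E\sum\beta^tM_{z_t}\le0$, so every term vanishes almost surely. The strict part of Assumption 1 and induction on $t$ show that the plans agree.

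Under Assumption 2(i), the plans form a nonempty, closed, bounded and convex set for the Hilbert norm $(E\sum\beta^t|a_t|^2)^{1/2}$. On this set $-\Phi$ induces a monotone map, which is continuous by dominated convergence. The theorem above gives (2).

Under Assumption 2(ii), let $\{a_t^*\}$ be optimal. The quotients $[F(a_t^*+s(a_t-a_t^*),z_t)-F(a_t^*,z_t)]/s$, for $0<s\le1$, have a nonpositive expected discounted sum. They are at least $-C$, and they increase to the terms of (2) as $s\downarrow0$. Monotone convergence gives (2). □

Write $g(x,z)=x_1^*$ for the equilibrium choice. In a planning problem this is the usual policy function. If $Z$ is countable, $g$ also generates the whole equilibrium, since (2) may be applied to deviations that follow a single history of positive probability.

**Definition 1.** *Let $\tilde p$ be tomorrow's shadow price function, and let $q(y,z)=\int\tilde p(y,z')Q(z,dz')$. A pair $(y,p)$ solves the **Euler conditions** at $(x,z)$, given $\tilde p$ and with tolerance $\varepsilon\ge0$, if $a=(x,y)\in A(z)$, the integral $q(y,z)$ exists, and*

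$$p\cdot(x-x')+\Phi(a,z)\cdot(a'-a)\le\beta q(y,z)\cdot(y-y')+\varepsilon\quad\text{for all }a'=(x',y')\in A(z).\tag{3}$$

This includes the Kuhn-Tucker formulation. Suppose that $\Gamma$ is described by differentiable constraints $m_j(a,z)\le0$. For multipliers $\mu_j\ge0$, define the shadow price and the Euler residual by

$$p=\Phi_1-\sum_j\mu_j\nabla_xm_j,\qquad e=\Phi_2+\beta q-\sum_j\mu_j\nabla_ym_j.$$

Then (3) reads

$$\sum_j\mu_j\nabla m_j(a,z)\cdot(a'-a)+e\cdot(y'-y)\le\varepsilon.\tag{4}$$

If $m_j(a,z)=0$, then $\nabla m_j\cdot(a'-a)\le0$, because the segment from $a$ to $a'$ is feasible. Hence $e=0$ and complementary slackness imply (3) with $\varepsilon=0$, whether or not the multipliers are unique.

**Definition 2.** *A **run of time iteration**, with mesh $\delta\in[0,1)$ and tolerance $\varepsilon$, starts from a Borel guess $\tilde p_0:Y\times Z\to\mathbb R^\ell$, where $Y\subset X$ is Borel. It repeats two steps for $n=1,2,\dots$*

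(i) *On a Borel set of states $S_n$, find Borel functions $(h_n,p_n):S_n\to Y\times\mathbb R^\ell$ that solve the Euler conditions given $\tilde p_{n-1}$, with tolerance $\varepsilon$.*

(ii) *For $(y,z)\in Y\times Z$, form a finite convex combination $\tilde p_n(y,z)=\sum_iw_i\,p_n(\xi_i,z)$. The weights and nodes are Borel functions of $(y,z)$ and may depend on $n$. Each node with positive weight satisfies $(\xi_i,z)\in S_n$ and*

$$\xi_i\in(1-\delta)y+\delta X,\qquad y\in(1-\delta)\xi_i+\delta X.\tag{5}$$

Exact time iteration is the case $\delta=\varepsilon=0$. For an ordinary grid, suppose that $X$ contains the closed ball of radius $r$ around each point of $Y$, and that $|\xi_i-y|\le\Delta<r$. Then (5) holds with $\delta=\Delta/r$. This covers multilinear and simplicial interpolation, also on grids that change with $n$ and $z$, as in Carroll (2006).

The size of a price function $f$ will be measured by

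$$\mathcal R(f)=\sup\{f(x,z)\cdot(x-x'):(x,z)\in\operatorname{dom}f,\ x'\in X\}.$$

A guess is *admissible* if $\mathcal R(\tilde p_0)<\infty$. When $X$ is bounded, every bounded guess is admissible. For any $X$, so is the gradient of a bounded function $v_0$ that is concave in $x$, since $\mathcal R(\nabla_x v_0)\le\sup v_0-\inf v_0$. By (1) and (3),

$$\mathcal R(p_n)\le C+\varepsilon+\beta\,\mathcal R(\tilde p_{n-1}).\tag{6}$$

The next lemma shows that on an ordinary grid the procedure can always be continued.

**Lemma 2.** *Let $X$ be bounded, let $Y$ contain all feasible choices, and let the guess be bounded and continuous in $y$. Suppose that interpolation uses finitely many fixed nodes in $\operatorname{int}X$, with weights that are continuous functions of $y$ alone. Then every step has a Borel solution on $\operatorname{int}X\times Z$ with $\varepsilon=0$, whichever solutions were selected earlier.*

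*Proof.* Suppose that $\tilde p_{n-1}$ is bounded and continuous in $y$, so that $q$ is too. By the existence theorem, there is a $y\in\Gamma(x,z)$ such that $\omega=\Phi_2(x,y,z)+\beta q(y,z)$ satisfies $\omega\cdot(y'-y)\le0$ on $\Gamma(x,z)$. The function $x'\mapsto\max_{y'\in\Gamma(x',z)}\omega\cdot y'$ is finite and concave, so it has a supergradient $s$ at the interior point $x$. Then $p=\Phi_1+s$ satisfies (3).

Let $\{x^i\}$ be dense in $X$, and let $\sigma^j(x,z)$ be the point of $\Gamma(x,z)$ nearest to the $j$th rational vector. Each $\sigma^j$ is continuous, and it suffices to check (3) at the points $(x^i,\sigma^j(x^i,z))$. The solution correspondence therefore has a Borel graph and nonempty closed values. A Borel set with nonempty $\sigma$-compact sections has a Borel selection (Kechris 1995, Theorem 18.18).

Finally, for any selection, (6) gives $|p_n(\xi,z)|\le\mathcal R(p_n)/\operatorname{dist}(\xi,\partial X)<\infty$ at each node. So $\tilde p_n$ is again bounded and continuous in $y$. □

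From here through Proposition 2, fix a run with an admissible guess and with $\delta<1-\beta$. Define

$$R=\max\Big\{\mathcal R(\tilde p_0),\ \frac{C+\varepsilon}{1-\beta-\delta}\Big\},\qquad\eta_n=2R\beta^n+\frac{3R\delta+\varepsilon}{1-\beta}.\tag{7}$$

For a given guess, $\eta_n\to0$ as $n\to\infty$ and $\delta,\varepsilon\to0$, at any relative speeds.

**Lemma 3.** *For all $n\ge1$, $\mathcal R(p_n)\le(1-\delta)R$ and $\mathcal R(\tilde p_n)\le R$. If the node $\xi$ has positive weight in $\tilde p_n(y,z)$, then for all $x'\in X$*

$$p_n(\xi,z)\cdot(y-x')\le(1-\delta)\,p_n(\xi,z)\cdot(\xi-x')+2\delta R.\tag{8}$$

*Proof.* If $\mathcal R(\tilde p_{n-1})\le R$, then (6) and (7) give $\mathcal R(p_n)\le(1-\delta)R$. Write $p=p_n(\xi,z)$ and $\xi=(1-\delta)y+\delta u$ with $u\in X$. Then

$$(1-\delta)\,p\cdot(y-x')=p\cdot\big(\xi-[(1-\delta)x'+\delta u]\big)\le(1-\delta)R.$$

Averaging over the nodes gives $\mathcal R(\tilde p_n)\le R$, which completes the induction. For (8), write

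$$p\cdot(y-x')=(1-\delta)\,p\cdot(\xi-x')+\delta\,p\cdot(\xi-x')+\frac{\delta}{1-\delta}\,p\cdot(\xi-u).$$

Each of the last two terms is at most $\delta R$. □

A path that follows the computed policies jumps from each choice to a node, so it is not feasible. Binding constraints can magnify such jumps exponentially over time. The following lemma restores feasibility by mixing the path with other feasible points, at a cost that grows only linearly.

**Lemma 4.** *Let $(x,z)\in S_n$ and $x'\in X$, and let $\{a'_t\}$ be a plan from $(x',z)$. Put $\lambda_t=(1-\delta)^t$ for $t<n$ and $\lambda_t=0$ for $t\ge n$. There are $a_t,b_t\in A(z_t)$, Borel in $z_0,\dots,z_t$ and with $a_0=(x,h_n(x,z))$, such that $\hat a_t=\lambda_ta_t+(1-\lambda_t)b_t$ is a plan from $(x,z)$ and*

$$E\sum_{t\ge0}\beta^t\big[\lambda_t\Phi(a_t,z_t)\cdot(a'_t-a_t)+(1-\lambda_t)C\big]\le p_n(x,z)\cdot(x'-x)+\eta_n.\tag{9}$$

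*Proof.* Start at $x_0=x$. For $t<n$, set $y_t=h_{n-t}(x_t,z_t)$, $a_t=(x_t,y_t)$, and

$$G_t=p_{n-t}(x_t,z_t)\cdot(x_t-x'_t),\qquad\phi_t=\Phi(a_t,z_t)\cdot(a'_t-a_t).$$

For $t<n-1$, consider the nodes with positive weight in $\tilde p_{n-t-1}(y_t,z_{t+1})$. Let $x_{t+1}$ be the first of them that maximizes $p_{n-t-1}(\xi,z_{t+1})\cdot(y_t-x'_{t+1})$.

Both $y_t$ and $x'_{t+1}$ are known at date $t$, and an average does not exceed a maximum. Hence (3) and (8) give

$$G_t+\phi_t\le\varepsilon+2\delta R+\beta(1-\delta)E_tG_{t+1}\quad(t<n-1),$$

while at the last date $G_{n-1}+\phi_{n-1}\le\varepsilon+\beta R$. Since $G_0$ is finite, $G_t\le R$ and $\phi_t\ge-C$, these inequalities show inductively that all terms are integrable. Multiply by $\beta^t\lambda_t$, take expectations and sum:

$$G_0+E\sum_{t<n}\beta^t\lambda_t\phi_t\le R\beta^n+\frac{2\delta R+\varepsilon}{1-\beta}.$$

Moreover, $1-\lambda_t\le t\delta$ for $t<n$, and $C\le(1-\beta)R$. Thus

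$$C\sum_{t\ge0}\beta^t(1-\lambda_t)\le C\Big[\frac{\delta}{(1-\beta)^2}+\frac{\beta^n}{1-\beta}\Big]\le\frac{\delta R}{1-\beta}+R\beta^n.$$

Adding the last two displays gives (9).

It remains to construct $b_t$. Let $\sigma(u,z)$ be the point of $\Gamma(u,z)$ nearest to the origin. Set $u_0=x$ and $b_t=(u_t,\sigma(u_t,z_t))$, and put $a_t=(x_t,y_t)=b_t$ for $t\ge n$. By convexity $\hat a_t\in A(z_t)$. So $\{\hat a_t\}$ is a plan provided that $u_{t+1}\in X$ solves

$$\lambda_{t+1}x_{t+1}+(1-\lambda_{t+1})u_{t+1}=\lambda_ty_t+(1-\lambda_t)\sigma(u_t,z_t).$$

If $t+1\ge n$, take $u_{t+1}$ to be the right side. Otherwise (5) gives $y_t=(1-\delta)x_{t+1}+\delta u$ for some $u\in X$, and the equation becomes

$$(1-\lambda_{t+1})u_{t+1}=\lambda_t\delta u+(1-\lambda_t)\sigma(u_t,z_t).$$

The coefficients on the right are nonnegative and sum to $1-\lambda_{t+1}$. For $\delta>0$ the equation therefore determines a Borel $u_{t+1}\in X$. For $\delta=0$ it is void, and $u_{t+1}=x$ will do. □

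**Proposition 1.** *Consider a planning problem, and a run with an admissible guess and $\delta<1-\beta$. For all $(x,z)\in S_n$ and $x'\in X$, with $y=h_n(x,z)$,*

$$v(x',z)\le F(x,y,z)+\beta\int v(y,z')Q(z,dz')+p_n(x,z)\cdot(x'-x)+\eta_n.\tag{10}$$

*Thus $h_n(x,z)$ attains the maximum in the Bellman equation to within $\eta_n$, and*

$$v(x',z)\le v(x,z)+p_n(x,z)\cdot(x'-x)+\eta_n.$$

*If $v(\cdot,z)$ is differentiable at $x\in\operatorname{int}X$, then $p_n(x,z)\to\nabla_xv(x,z)$ as $\eta_n\to0$.*

*Proof.* Apply Lemma 4 to the optimal plan from $(x',z)$. Suppressing $z_t$, concavity gives

$$F(a'_t)-F(\hat a_t)\le\lambda_t[F(a'_t)-F(a_t)]+(1-\lambda_t)C\le\lambda_t\Phi(a_t)\cdot(a'_t-a_t)+(1-\lambda_t)C.$$

Take expected discounted sums and use (9). Since $\hat a_0=(x,y)$, the value of $\{\hat a_t\}$ is at most $F(x,y,z)+\beta\int v(y,z')Q(z,dz')$. This proves (10). The next two claims follow by setting $x'=x$ and by the Bellman equation, respectively.

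For the last claim, let $d$ be a unit vector and $s>0$ small. Then

$$p_n(x,z)\cdot d\ge\frac{v(x+sd,z)-v(x,z)-\eta_n}{s}.$$

Let $\eta_n\to0$ and then $s\to0$, for each coordinate vector and its negative. □

The main result needs no value function.

**Proposition 2.** *Under Assumptions 1 and 2, every run with an admissible guess and $\delta<1-\beta$ satisfies*

$$M_z\big((x,h_n(x,z)),(x,g(x,z))\big)\le\eta_n\qquad\text{for all }n\ge1,\ (x,z)\in S_n.\tag{11}$$

*Consequently, at the states where the policies are computed:*

(i) *$h_n(x,z)\to g(x,z)$ as $\eta_n\to0$.*

(ii) *Convergence is uniform if $X$ and $Z$ are compact and $\Phi$ is jointly continuous.*

(iii) *If $M_z((x,y),(x,y'))\ge\alpha|y-y'|^2$ for some $\alpha>0$ and all feasible arguments, then*

$$\sup_{S_n}|h_n-g|\le\Big(\frac{2R}{\alpha}\,\beta^n+\frac{3R\delta+\varepsilon}{\alpha(1-\beta)}\Big)^{1/2}.$$

*Proof.* Apply Lemma 4 with $x'=x$ and $a'_t=a_t^*$, the equilibrium from $(x,z)$. Use $\{\hat a_t\}$ as the deviation in (2), and bound the terms in $b_t$ by (1):

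$$E\sum_{t\ge0}\beta^t\big[\lambda_t\Phi(a^*_t,z_t)\cdot(a_t-a^*_t)-(1-\lambda_t)C\big]\le0.$$

Adding this to (9) gives

$$E\sum_{t\ge0}\beta^t\lambda_tM_{z_t}(a_t,a_t^*)\le\eta_n.$$

All terms are nonnegative, and the first is the left side of (11).

Fix $s>0$. At a given state, $M_z((x,y),(x,y'))$ is continuous and positive on the compact set of feasible pairs with $|y-y'|\ge s$. It is therefore bounded away from zero there, which proves (i). Under the conditions of (ii), the same argument applies jointly in $(x,y,y',z)$. Part (iii) is immediate from (11). □

Rendahl's setting is the case of a strictly concave planning problem with LICQ, $\delta=\varepsilon=0$ and $\tilde p_0=\nabla_xv_0$.

The remaining two propositions use a stronger form of Assumption 1.

**Assumption 3.** *Assumption 2(i) holds, and there is an $\alpha>0$ such that $M_z(a,a')\ge\alpha|y-y'|^2$ for all $z$ and all $a,a'\in A(z)$, including those with $x\ne x'$.*

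**Proposition 3.** *Let Assumption 3 hold. Suppose that there is a bounded Borel $p^*$ on $X\times Z$, with conditional expectation $q^*$, such that $(g,p^*)$ solves the Euler conditions given $p^*$ at every state, with zero tolerance.*

*Consider a run with an admissible guess, whose weights and nodes do not depend on $z$ and satisfy $|\xi_i-y|\le\Delta$. Suppose that $X$ contains the closed ball of radius $\Delta$ around each value of $g$. Let $\tau$ satisfy*

$$\Big|\sum_iw_i(y)\,q^*(y'+\xi_i(y)-y,z)-q^*(y',z)\Big|\le\tau$$

*for all iterations, all $z$, all $y\in Y$ and all values $y'$ of $g$. Then, with $D_0=\mathcal R(\tilde p_0)+\mathcal R(p^*)$,*

$$\sup_{S_n}|h_n-g|\le\Big(\frac{D_0}{\alpha}\,\beta^n+\frac{\varepsilon}{\alpha(1-\beta)}\Big)^{1/2}+\frac{3\tau}{2\alpha\sqrt{1-\beta}}.$$

*If $q^*$ is $L$-Lipschitz in its first argument, one may take $\tau=L\Delta$. If its derivative in that argument is $L$-Lipschitz and $\sum_iw_i\xi_i=y$, one may take $\tau=L\Delta^2/2$.*

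*Proof.* Let $q_n$ be the conditional expectation of $\tilde p_n$, and define $D_{n+1}=\beta D_n+\varepsilon+\tau^2/(4\alpha)$. The claim is that

$$[q_n(y,z)-q^*(y',z)]\cdot(y-y')\le D_n+\tau|y-y'|\tag{12}$$

for all $z$, all $y\in Y$ and all values $y'$ of $g$. For $n=0$ this follows from the definition of $\mathcal R$.

Assume (12) for $n$. Take $(x,z)\in S_{n+1}$ and $x'\in X$, and put $s=|h_{n+1}(x,z)-g(x',z)|$. Write (3) for the run at $x$ and for $(g,p^*)$ at $x'$, each tested against the other. Adding gives

$$[p_{n+1}(x,z)-p^*(x',z)]\cdot(x-x')+\alpha s^2\le\varepsilon+\beta D_n+\tau s.\tag{13}$$

Since $\tau s-\alpha s^2\le\tau^2/(4\alpha)$, the first term is at most $D_{n+1}$.

Apply this bound at $x=\xi_i(y)$ and $x'=y'+\xi_i(y)-y$, so that $x-x'=y-y'$ for every node. Integrating over the shock and averaging over the nodes gives

$$\Big[q_{n+1}(y,z)-\sum_iw_i(y)\,q^*(y'+\xi_i(y)-y,z)\Big]\cdot(y-y')\le D_{n+1}.$$

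By the definition of $\tau$, this proves (12) for $n+1$.

Now set $x'=x$ in (13). Then $\alpha s^2\le D_{n+1}+\tau s$, so $s\le\tau/\alpha+(D_{n+1}/\alpha)^{1/2}$. The stated bound follows from

$$D_n\le\beta^nD_0+\frac{\varepsilon+\tau^2/(4\alpha)}{1-\beta}.$$

The two values of $\tau$ follow from the Lipschitz bound and from Taylor's formula, whose linear term averages to zero. □

The last proposition concerns a candidate solution obtained by any method. Given a feasible policy and nonnegative multipliers, form $p$ and $e$ as in (4), using $p$ itself as tomorrow's price, and let $\rho=\sup|e|$. Under complementary slackness, (3) then holds with $\rho|y-y'|$ in place of $\varepsilon$. If slackness fails and the $m_j$ are convex in $a$, then $\nabla m_j\cdot(a'-a)\le-m_j(a,z)$, and it suffices to add $\sup\sum_j\mu_j|m_j|$.

**Proposition 4.** *Let Assumption 3 hold. Let $h$ be a feasible Borel policy and $p$ a bounded Borel function on $X\times Z$. Suppose that $(h,p)$ satisfies (3) at every state, given $p$, with $\varepsilon+\rho|y-y'|$ in place of $\varepsilon$. Then*

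$$\sup|h-g|\le\frac1\alpha\Big(\frac{\rho^2+2\alpha\varepsilon}{1-\beta}\Big)^{1/2}.$$

*In a planning problem, the loss from following $h$ forever is at most*

$$W=\frac{\rho^2+2\alpha\varepsilon}{2\alpha(1-\beta)}.$$

*Proof.* Let $\{a_t\}$ be the plan generated by $h$, and $\{a_t^*\}$ the equilibrium from the same state. Put

$$s_t=|x_{t+1}-x^*_{t+1}|,\qquad G_t=p(x_t,z_t)\cdot(x_t-x^*_t),\qquad\phi_t=\Phi(a_t,z_t)\cdot(a_t^*-a_t).$$

By hypothesis,

$$G_t+\phi_t\le\beta E_tG_{t+1}+\varepsilon+\rho s_t\le\beta E_tG_{t+1}+(1-\beta)W+\tfrac\alpha2s_t^2.$$

Since $G_0=0$ and $G_t$ is bounded, summation yields

$$E\sum_{t\ge0}\beta^t\big(\phi_t-\tfrac\alpha2s_t^2\big)\le W.\tag{14}$$

Adding (2) and using Assumption 3 gives $\frac\alpha2E\sum\beta^ts_t^2\le W$. The term $t=0$ proves the first claim.

In a planning problem, integrating Assumption 3 along the segment from $a_t$ to $a_t^*$ gives $F(a_t^*,z_t)-F(a_t,z_t)\le\phi_t-\frac\alpha2s_t^2$. The second claim then follows from (14). □

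### 2.1. Discussion

The bound (7) separates the three sources of error: stopping early, interpolating, and solving inexactly. The guess enters only through $R$. No constant depends on the number of constraints or on how close they are to being linearly dependent.

Three limits should be noted.

First, a poor guess may give the Euler conditions several solutions. Any selection is allowed, but without interpolation a discontinuous selection can leave the following step unsolvable. The bounds hold for as long as the run continues. On the grids of Lemma 2 it always does.

Second, on a fixed grid the policies are shown to enter and remain in a small neighborhood of $g$. They are not shown to converge to a fixed point of the discretized procedure.

Third, the interpolated object is the shadow price, the weights are nonnegative, and expectations are exact. Splines, quadrature, and separate interpolation of policies and multipliers are covered only through the tolerance. A uniform error $\rho$ in $q$ raises $\varepsilon$ by at most $\rho\operatorname{diam}X$.

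## 3. Examples

The first two examples satisfy the hypothesis of Proposition 2(iii) with $\alpha=1$, and show that its exponents are sharp. The third verifies the hypotheses of Proposition 3 in an economy whose marginal returns are not a gradient.

### 3.1. The number of iterations

Let $X=\Gamma(x)=[-1,1]$, with no shocks, and let $F=-\frac12(y-\theta x)^2$ with $1\le\theta<\beta^{-1/2}$. Since $F\le0$, the plan that stays at zero is optimal, and $g(0)=0$.

Take the constant guess $c=1-\beta\theta^2$. The constraint does not depend on $x$, so value iteration from $v_0(x)=cx$ has differentiable iterates and yields an exact run. Thus $h_n(0)$ is the first choice in the $n$-period problem with terminal value $cx$.

Ignoring the constraint, that problem is solved by $x_{t+1}-\theta x_t=c\beta(\beta\theta)^{n-1-t}$. This path is feasible, because $0\le x_t\le c\beta/(1-\beta\theta^2)=\beta$. Hence

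$$h_n(0)-g(0)=c\beta(\beta\theta)^{n-1}.$$

As $\beta\theta$ can be arbitrarily close to $\sqrt\beta$, no smaller geometric rate is valid for the whole class.

### 3.2. The mesh

Let $X=[-1,1]$ and $Z=\{0,1,2,3\}$, with $z'=\max\{z-1,0\}$. Let $\Gamma(x,z)=[-\frac34,\bar y_z(x)]$, with the following primitives.

| $z$ | $\bar y_z(x)$ | $F(x,y,z)$ |
|---|---|---|
| 0 | $0$ | $y-y^2/2$ |
| 1 | $\min\{x,0\}/2$ | $y-y^2/2$ |
| 2 | $-x^2/2$ | $y-y^2/2$ |
| 3 | $3/4$ | $-(y-x)^2/2$ |

Take $Y=[-\frac34,\frac34]$, a zero guess and zero tolerance. Interpolate linearly between the odd multiples of $\Delta/2$, where $\Delta\le1/25$. Then (5) holds with $\delta=4\Delta$, and Lemma 2 applies.

At $z=0$ the shadow price is zero. At $z=1$ the upper bound binds, and the price is $\frac12-\frac x4$ for $x<0$ and zero for $x>0$. Its interpolant $P$ is nonnegative and nonincreasing, and

$$P(y)\le\tfrac34\big(\tfrac12+\tfrac\Delta8\big)<\tfrac25\qquad\text{for }-\Delta/4\le y\le0.$$

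At $z=2$ the upper bound binds again. For $n\ge2$, the computed and true prices are

$$p_n(x,2)=-x\Big[1+\frac{x^2}2+\beta P\Big(-\frac{x^2}2\Big)\Big],\qquad v_x(x,2)=-x\Big[1+\frac{x^2}2+\beta\Big(\frac12+\frac{x^2}8\Big)\Big].$$

The computed price is decreasing, so the choice at $z=3$ is unique for $n\ge3$.

Since $\Delta\le1/25$, there is a node $\xi\in[\sqrt\Delta/2,\sqrt{\Delta/2}\,]$. Put $x=\xi-\beta p_2(\xi,2)$, so that $0<x<3\xi<\frac34$. Then $h_n(x,3)=\xi$ for all $n\ge3$.

The true choice $g=g(x,3)$ solves $H(g)=x$, where $H(y)=y-\beta v_x(y,2)$ satisfies $H(0)=0$ and $1\le H'\le5$. Moreover,

$$H(\xi)-H(g)=\beta^2\xi\Big[\frac12+\frac{\xi^2}8-P\Big(-\frac{\xi^2}2\Big)\Big]\ge\frac{\beta^2\xi}{10}.$$

It follows that

$$h_n(x,3)-g(x,3)\ge\frac{\beta^2\sqrt\Delta}{100}\qquad\text{for all }n\ge3.$$

The order $\sqrt\Delta$ is therefore attained in one fixed planning problem, for every sufficiently small $\Delta$.

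### 3.3. Irreversible investment with spillovers

There are $\ell$ competitive industries with capital stocks $x$. Firms take as given the vector of returns to capital, $z-Bx$, where $Z\subset\mathbb R^\ell$ is finite. The matrix $B$ captures congestion and spillovers. It satisfies $d\cdot Bd\ge\kappa|d|^2$ for some $\kappa>0$, but it need not be symmetric, and its off-diagonal entries may have either sign.

Investment is $i=y-\theta x$, with $\theta\in(0,1)$, and costs $c\cdot i+|i|^2/2$. It must lie in a nonempty compact convex set $I\subset[0,\bar\imath]^\ell$. This set may combine irreversibility with any number of capacity limits, so LICQ can fail. Marginal returns are given by

$$\Phi(a,z)\cdot(a'-a)=(z-Bx)\cdot(x'-x)-(c+i)\cdot(i'-i),$$

and (2) says that firms maximize their value at the prevailing returns. Unless $B$ is symmetric, $\Phi$ is not a gradient.

Take $X=[-1,1+\bar\imath/(1-\theta)]^\ell$. Negative stocks only pad the grid and are never reached from nonnegative ones. Every feasible choice is at distance at least $1-\theta$ from the boundary of $X$. Since $M_z\ge\kappa|x-x'|^2+|i-i'|^2$, Assumption 3 holds with $\alpha=\min\{\kappa,1\}/2$.

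Along the equilibrium from $(x,z)$, define

$$p^*(x,z)=E\sum_{t\ge0}(\beta\theta)^t(z_t-Bx_t^*).$$

Since $Z$ is finite, $p^*(x,z)=z-Bx+\beta\theta q^*(g(x,z),z)$. Condition (3) for $(g,p^*)$ therefore reduces to $(\beta q^*-c-i)\cdot(i'-i)\le0$ for all $i'\in I$. This is (2) for a deviation that changes only the first investment.

To see that $p^*$ is Lipschitz, let $d_t$ be the difference between the equilibrium stocks from $(x+d_0,z)$ and from $(x,z)$. Test each equilibrium against the other's investments and add:

$$E\sum_{t\ge0}\beta^t\,Bd_t\cdot(d_t-\theta^td_0)\le0.$$

By the Cauchy-Schwarz inequality,

$$\Big(E\sum_{t\ge0}\beta^t|d_t|^2\Big)^{1/2}\le\frac{\|B\|\,|d_0|}{\kappa\sqrt{1-\beta\theta^2}}.$$

A second application shows that $p^*$, and hence $q^*$, is Lipschitz with constant $\|B\|^2/[\kappa(1-\beta\theta^2)]$.

Lemma 2 and Proposition 3 now apply to multilinear interpolation on cells of diameter $\Delta<1-\theta$. From every bounded guess that is continuous in $y$, the iteration can be carried out with zero tolerance, and

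$$\sup|h_n-g|=O(\beta^{n/2}+\Delta).$$

## 4. Conclusion

The convergence of time iteration does not depend on its equivalence with value function iteration. Under the boundedness conditions of Section 2, convex feasible sets and monotone marginal returns, strict in the choice, are enough. The conclusion survives a poor initial guess, redundant constraints, inexact solutions, and interpolation of shadow prices on a fine grid. With strong monotonicity in the choice, the exponents in the error bound are the best possible.

Two questions remain. One is when the iteration has a globally attracting fixed point on a given grid. The other is whether the same bounds hold, from every admissible guess, when policies and multipliers are interpolated separately.
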